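# The price of condition continuity: minimax rates for convex functions close to a quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goujaud, Taylor and Dieuleveut showed that a heavy-ball method is optimal, with rate $L/(2(n+1))$, on convex functions with a quadratic upper bound. They chose this class because it is stable under small perturbations. We determine how far their rate can be improved if one asks only for that stability. We consider convex functions whose subgradients differ from the gradient of an $L$-smooth convex quadratic by at most $\varepsilon$ times the distance to the minimizers. For deterministic first-order methods in unrestricted dimension, $0<\varepsilon\le L$ and unit initial distance, the minimax error after $n$ oracle calls is, up to universal constants,
$$\frac{L}{n^2}+\min\Big\{\frac{\varepsilon}{\sqrt n},\ \frac{\sqrt{L\varepsilon\log(n+1)}}{n},\ \frac Ln\Big\}.$$
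For every fixed $\varepsilon>0$, it is asymptotic to $(L+\varepsilon)/(2n)$. The heavy-ball guarantee is therefore asymptotically optimal, constant included, on arbitrarily small neighborhoods of the quadratics. We also determine the minimax rate near general smooth convex functions.

## 1 Introduction

We study the problem
$$f_\star=\min_{x\in\mathbb R^d}f(x),$$
where $f:\mathbb R^d\to\mathbb R$ is convex, possibly nonsmooth, and has a nonempty set of minimizers $\mathcal X_\star$. A starting point $x_0$ and a bound $R\ge\operatorname{dist}(x_0,\mathcal X_\star)$ are given.

Goujaud, Taylor and Dieuleveut [1] analyzed the class $\mathrm{QG}^+(L)$, defined by $f(x)-f_\star\le\frac L2\operatorname{dist}(x,\mathcal X_\star)^2$. On its convex members, the heavy-ball method
$$x_k=\frac{k}{k+1}x_{k-1}+\frac1{k+1}\Big(x_0-\frac1L\sum_{i<k}g_i\Big),\qquad g_i\in\partial f(x_i),$$
satisfies
$$f(x_n)-f_\star\le\frac{LR^2}{2(n+1)},\tag{1}$$
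and this bound is optimal [1, Theorems 2.3 and 2.4].

**Stability under perturbations.** The rate (1) is slower than the $1/n^2$ rate available under smoothness [3]. The argument made in [1] for $\mathrm{QG}^+$ is *condition continuity*, a notion of Guille-Escuret, Goujaud, Girotti and Mitliagkas [2]: a small change of the gradients should have a small effect on the class parameter.

However, $\mathrm{QG}^+$ contains much more than small perturbations of smooth functions. A smaller stable class might allow a better rate. The smallest candidates are the neighborhoods themselves. We measure them by the star norm of [2], extended to subgradients.

**Definition 1.1.** Let $L\ge0$ and $\varepsilon>0$. A convex function $f$ with $\mathcal X_\star\neq\emptyset$ belongs to $\mathcal S(L,\varepsilon)$ if some $L$-smooth convex function $\varphi$ satisfies
$$\|g-\nabla\varphi(x)\|\le\varepsilon\operatorname{dist}(x,\mathcal X_\star)\quad\text{for all }x\text{ and all }g\in\partial f(x).\tag{2}$$
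It belongs to $\mathcal Q(L,\varepsilon)$ if $\varphi$ can be chosen quadratic.

**Earlier bounds.** Accelerated methods tolerate a small nonsmooth component, as shown by Lan [5] and by Devolder, Glineur and Nesterov [6]. Together with (1), their analysis gives $O(L/n^2+\min\{\varepsilon/\sqrt n,L/n\})$ on both classes when $\varepsilon\le L$ and $R=1$. The hard functions of [1] and [3] give the lower bound $\Omega(L/n^2+\varepsilon/n)$. We know of no sharper bounds. For large $n$, these differ by the factor $L/\varepsilon$.

Non-acceleration results beyond quadratics are known for the heavy-ball method itself [7, 8]. The lower bounds below apply to all deterministic first-order methods.

**Contributions and organization of the paper.** Section 2 closes the gap on both classes.

- Section 2.1 shows that (1), with parameter $L+\varepsilon$, is asymptotically exact on $\mathcal Q(L,\varepsilon)$.
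- Section 2.2 gives lower bounds for every budget $n$.
- Section 2.3 matches them. This requires a new, preconditioned version of the heavy-ball method.

Table 1 summarizes the rates. Section 3 discusses their consequences, and the appendix contains complete proofs.

*Table 1: Minimax error of deterministic methods in unrestricted dimension, up to universal constants, for $R=1$ and $K=L/\varepsilon\ge3$ (Theorem 2.6).*

| Budget | Near quadratics, $\mathcal Q(L,\varepsilon)$ | Near smooth functions, $\mathcal S(L,\varepsilon)$ |
|---|---|---|
| $n\le K^{2/3}$ | $L/n^2$ | $L/n^2$ |
| $K^{2/3}\le n\le K\log K$ | $\varepsilon/\sqrt n$ | $\varepsilon/\sqrt n$ |
| $K\log K\le n\le K^2$ | $\sqrt{L\varepsilon\log n}/n$ | $\varepsilon/\sqrt n$ |
| $K^2\le n\le e^K$ | $\sqrt{L\varepsilon\log n}/n$ | $L/n$ |
| $n\ge e^K$ | $L/n$ | $L/n$ |

**Notation and background results.** An oracle call at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$. A method is deterministic. It knows $n,L,\varepsilon,R$, but not $\varphi$. It makes $n$ calls at points of its choice and outputs any point $\hat x$.

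The minimax error $\mathcal R_n(\mathcal C)$ is the infimum of the numbers $r$ for which some method guarantees $f(\hat x)-f_\star\le rR^2$ for all $f\in\mathcal C$, in all dimensions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\|v\|_H^2=\langle v,Hv\rangle$, and $x_\star$ is the minimizer closest to $x_0$.

By (2), $\nabla\varphi$ vanishes on $\mathcal X_\star$. Integrating along segments gives
$$\mathcal Q(L,\varepsilon)\subset\mathcal S(L,\varepsilon)\subset\mathrm{QG}^+(L+\varepsilon).\tag{3}$$
If $\varphi$ is quadratic with Hessian $A$, then $\nabla\varphi(x)=A(x-x_\star)$ and
$$\Big|f(x)-f_\star-\tfrac12\|x-x_\star\|_A^2\Big|\le\tfrac\varepsilon2\|x-x_\star\|^2.\tag{4}$$

## 2 Worst-case guarantees near smooth and quadratic functions

### 2.1 Asymptotic optimality of the heavy-ball method

**Theorem 2.1 (Exact asymptotic constant).** *For all $L\ge0$ and $\varepsilon>0$,*
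$$\lim_{n\to\infty}n\,\mathcal R_n(\mathcal Q(L,\varepsilon))=\frac{L+\varepsilon}2.$$

*Sketch of proof.* The upper bound follows from (1) and (3). For the lower bound, we construct a matrix that has almost its full curvature along each coordinate vector and almost none along long step vectors. Its off-diagonal corners have small norm. This lets us perturb its quadratic form into a convex function that vanishes on the step vectors and reveals no unexplored coordinate. We then take the maximum with a multiple of $\|\cdot\|_\infty^2$, the hard function of [1]. That piece is active only where it is a small perturbation. See Appendix C.1. ∎

### 2.2 First-order lower bounds for every budget

**Theorem 2.2 (Lower complexity bounds).** *Let $0<\varepsilon\le L$ and $n\ge1$. Then:*

1. $\mathcal R_n(\mathcal Q(L,\varepsilon))\ge \dfrac{L}{8(n+1)^2}$;
2. $\mathcal R_n(\mathcal S(L,\varepsilon))\ge\min\Big\{\dfrac{\varepsilon}{24\sqrt n},\dfrac{L}{16n}\Big\}$;
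3. $\mathcal R_n(\mathcal Q(L,\varepsilon))\gtrsim\min\Big\{\dfrac{\varepsilon}{\sqrt n},\dfrac{\sqrt{L\varepsilon\log(n+1)}}n,\dfrac Ln\Big\}$.

*Sketch of proof.* Part 1 is classical [3, 4]. Part 2 perturbs the squared distance to a set of monotone vectors. For part 3, the matrix of Theorem 2.1 can only have norm $\sigma\asymp\min\{\varepsilon\log(n+1),L\}$ in dimension $O(n)$. We spend the remaining curvature on a tridiagonal term that ties together up to $\sqrt{L/\sigma}$ neighboring coordinates. This raises the admissible coefficient of $\|\cdot\|_\infty^2$ to the order of $\min\{\sqrt{L\sigma},\varepsilon\sqrt n\}$. See Appendices C.2 and C.3. ∎

### 2.3 Two methods with matching guarantees

The first guarantee is the one of [5, 6], specialized to our setting. Appendix D.1 recalls its proof.

**Proposition 2.3 (Projected accelerated method).** *Let $f\in\mathcal S(L,\varepsilon)$. With $n$ oracle calls, the first at $x_0$, one can find $y$ such that*
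$$\|y-x_0\|\le R\qquad\text{and}\qquad f(y)-f_\star\le\Big(\frac{2L}{n^2}+\frac{8\varepsilon}{\sqrt n}\Big)R^2.$$

Near a quadratic, (4) suggests running the heavy-ball method in the geometry of $A+\varepsilon\,\mathrm{Id}$. The matrix $A$ is unknown, but differences of subgradients approximate its products with vectors. For $\nu\ge56\varepsilon$, set
$$H=A+\nu\,\mathrm{Id},\qquad m=\big\lceil3\sqrt{(L+\nu)/\nu}\,\big\rceil,\qquad\theta=56\varepsilon/\nu.$$

**Lemma 2.4 (Inexact preconditioner).** *Let $f\in\mathcal Q(L,\varepsilon)$, and let a subgradient at $x_0$ be known. There are a symmetric matrix $B$, with $\frac12H^{-1}\preceq B\preceq\frac32H^{-1}$, and a procedure with the following property. Given $v$, it makes at most $m$ oracle calls and returns a vector $\tilde B(v)$ such that*
$$|\langle v',\tilde B(v)-Bv\rangle|\le\theta\|v\|_B\|v'\|_B\quad\text{for all }v'.\tag{5}$$

*Sketch of proof.* Run the heavy-ball iteration with momentum one on the system $Hz=v$, and average its iterates. See Appendix D.2. ∎

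The map $\tilde B$ need not be linear, so it matters which sums of subgradients it is applied to. We use dyadic sums, a device familiar from the Rademacher–Menshov inequality and from private counting [9].

The binary expansion of $k$ splits $\{0,\dots,k-1\}$ into consecutive intervals whose lengths are decreasing powers of two. Let $\mathcal D(k)$ be this family, and write $G_I=\sum_{i\in I}g_i$.

> **Algorithm 1: Heavy-ball method with dyadic preconditioning**
>
> **Input:** $y_0$ and $N=2^J$. Set $\gamma_I=\frac23(1+\theta)^{-j-1}$ when $|I|=2^j$.
>
> **For** $k=1,\dots,N-1$:
>
> 1. Query $g_{k-1}\in\partial f(y_{k-1})$.
> 2. Compute and store $\tilde B(G_I)$ for the last interval $I$ of $\mathcal D(k)$. The others are already stored.
> 3. Set $z_k=y_0-\sum_{I\in\mathcal D(k)}\gamma_I\tilde B(G_I)$ and $y_k=\frac k{k+1}y_{k-1}+\frac1{k+1}z_k$.
>
> **Output:** $y_{N-1}$.

**Theorem 2.5 (Convergence of Algorithm 1).** *In the setting of Lemma 2.4, Algorithm 1 makes at most $(m+1)N$ oracle calls, and*
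$$f(y_{N-1})-f_\star\le\frac{3(1+\theta)^J}{2N}\|y_0-x_\star\|_H^2.$$

*Sketch of proof.* We combine the same two inequalities as the proof of (1) in [1]. We then telescope the squared norms over the $J$ levels of the dyadic tree, instead of over the $N$ iterations. Each level costs a factor $1+\theta$. See Appendix D.3. ∎

Taking $\nu\asymp\varepsilon\log(n+1)$ keeps $(1+\theta)^J$ bounded. This gives the main result, proved in Appendix D.4.

**Theorem 2.6 (Main result: minimax rates).** *For all $0<\varepsilon\le L$ and $n\ge1$,*
$$\mathcal R_n(\mathcal Q(L,\varepsilon))\asymp\frac L{n^2}+\min\Big\{\frac\varepsilon{\sqrt n},\frac{\sqrt{L\varepsilon\log(n+1)}}n,\frac Ln\Big\},$$
$$\mathcal R_n(\mathcal S(L,\varepsilon))\asymp\frac L{n^2}+\min\Big\{\frac\varepsilon{\sqrt n},\frac Ln\Big\}.$$

## 3 Discussion and concluding remarks

### 3.1 Classes between quadratics and $\mathrm{QG}^+$

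Section 3.1 of [1] asks about classes between the quadratics and $\mathrm{QG}^+$ on which heavy-ball would be faster. If such a class is uniformly stable around the quadratics, no deterministic method can improve even the leading constant.

**Corollary 3.1.** *Let $L>0$ and let $\mathcal C$ be a class of convex functions with minimizers. Suppose that for each $0\le L'<L$ there is an $\varepsilon>0$ with $\mathcal Q(L',\varepsilon)\subset\mathcal C$. Then $\liminf_n n\,\mathcal R_n(\mathcal C)\ge L/2$.*

*Proof.* Apply Theorem 2.1 and let $L'\uparrow L$. ∎

By (1) and (3), the convex $\mathrm{QG}^+(L)$ functions satisfy the hypothesis and attain equality.

### 3.2 How long quadratic structure helps

The two neighborhoods have the same asymptotic complexity, but they reach it at very different budgets. Near general smooth functions, (1) is optimal up to constants once $n\ge(L/\varepsilon)^2$. Near quadratics, this happens only when $\log n\gtrsim L/\varepsilon$.

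Both proofs explain the logarithm through scales. The hard instance hides a change of curvature of order $\varepsilon$ at each of about $\log n$ scales. Algorithm 1 loses a factor $1+O(\varepsilon/\nu)$ at each of its scales.

**Limitations.** The lower bounds concern deterministic methods, in a dimension that grows linearly with $n$. They use nonsmooth functions and, as in [1], let the oracle choose the subgradient. Corollary 3.1 requires one radius $\varepsilon$ for all $L'$-smooth quadratics, whereas [2] lets the radius depend on the function. The methods of Section 2.3 use $L,\varepsilon,R$ and $n$. The constants in Theorem 2.6 are not optimized.

**Conclusion.** Near quadratics, the guarantee of [1] can be improved over a range of budgets that is exponentially long in $L/\varepsilon$, and Theorem 2.6 gives the order of the best improvement. As $n\to\infty$, no improvement remains, however small the perturbation.

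## Organization of the appendix

Appendix A reduces the lower bounds to constructing functions that reveal one coordinate per call. Appendix B builds such a function near a multiscale quadratic. Appendix C proves the lower bounds, and Appendix D proves the upper bounds.

## A Chains

This appendix adapts the standard zero-chain and resisting-oracle arguments [4, 10].

Fix $d>n$. Let $V_k\subset\mathbb R^d$ be spanned by the first $k$ coordinate vectors. Let $P_k$ be the orthogonal projection onto $V_k$, let $P_k^\perp=\mathrm{Id}-P_k$, and let $\mathbf 1$ be the all-ones vector.

A convex function is a *chain* if, for each $0\le k<n$, it has a subgradient in $V_{k+1}$ at every point of $\mathbf 1+V_k$. Sums and maxima of two chains are chains. The function $\|\cdot\|_\infty^2$ is a chain, because on $\mathbf 1+V_k$ the maximum is attained at an index at most $k+1$.

Let $T_ku=P_ku+P_k^\perp\mathbf 1$. A convex function $f$ is a chain whenever
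$$f(T_ku)\le f(u)\quad\text{for all }u\text{ and all }k<n.\tag{6}$$
Indeed, let $u\in\mathbf 1+V_k$ and $g\in\partial f(u)$. For every $u'$,
$$f(u')\ge f(T_ku')\ge f(u)+\langle P_kg,u'-u\rangle,$$
so $P_kg\in\partial f(u)$.

**Lemma A.1.** *Let $\mathcal C$ be $\mathcal Q(L,\varepsilon)$ or $\mathcal S(L,\varepsilon)$. Suppose it contains a chain $f$ on $\mathbb R^d$ with $f(0)=0$ and $f\ge\frac c2\|\cdot\|_\infty^2$, where $c>0$. Then $\mathcal R_n(\mathcal C)\ge c/(2d)$.*

*Proof.* Run a method in $\mathbb R^{d+n+1}$ from the origin, with $R=\sqrt d$. We construct a matrix $U$ with orthonormal columns $b_1,\dots,b_d$, and use the objective $\tilde f(y)=f(\mathbf 1+U^\top y)$.

When the method queries $y_k$, for $0\le k<n$, choose $b_{k+1}$ orthogonal to $b_1,\dots,b_k$ and to $y_0,\dots,y_k$. All later columns will also be orthogonal to $y_k$. Thus $u_k=\mathbf 1+U^\top y_k$ is already determined and lies in $\mathbf 1+V_k$. Answer with $f(u_k)$ and $Ug$, where $g\in\partial f(u_k)\cap V_{k+1}$. This answer uses only the columns chosen so far.

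After the method outputs $\hat y$, choose the remaining columns orthogonal to $\hat y$ and to all queries. The last coordinate of $\mathbf 1+U^\top\hat y$ is then $1$, so $\tilde f(\hat y)\ge c/2$.

The distance from $y$ to the minimizers of $\tilde f$ is $\|\mathbf 1+U^\top y\|$. Hence $\tilde f\in\mathcal C$, with reference function $\varphi(\mathbf 1+U^\top y)$, and the initial distance is $\sqrt d$. ∎

Our constructions use the compact convex set
$$W=\{w:\ 0\le w_1\le\dots\le w_{n+1}=\dots=w_d\le1\}.$$
It contains $0$, and $T_kW\subset W$ for $k<n$. Every $w\in W$ is a nonnegative combination of $P_0^\perp\mathbf 1,\dots,P_n^\perp\mathbf 1$ with total weight $\|w\|_\infty$. Moreover,
$$\|w\|\ge\sqrt{d-n}\,\|w\|_\infty.\tag{7}$$

A subgradient of a finite maximum of convex functions is a convex combination of subgradients of the active pieces. It therefore suffices to check (2) for each piece where that piece is active.

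## B A chain close to a multiscale quadratic

### B.1 The matrix

Let $\sigma>0$ and $J\ge1$, and let $d>n$ be a multiple of $4^J$. Put
$$\beta=\sqrt\sigma/J,\qquad\eta=\sigma/J,\qquad\kappa=\sqrt{d/(d-n)}.$$
For $0\le j<J$, let $E_j$ average the coordinates over consecutive blocks of length $4^j$. Set $E_J=0$.

The matrices $\Delta_j=E_j-E_{j+1}$ are mutually orthogonal projections with sum $\mathrm{Id}$. Each has a constant diagonal $\delta_j\le4^{-j}$, with $\delta_j=\frac34 4^{-j}$ when $j<J-1$. Therefore
$$\|\Delta_jv\|_\infty\le\sqrt{\delta_j}\,\|\Delta_jv\|.\tag{8}$$
Define
$$M=\sum_{j=0}^{J-1}\sigma_j\Delta_j,\qquad\sigma_j=\beta^2(J-j)^2.$$
Then $0\prec M\preceq\sigma\,\mathrm{Id}$ and $M\mathbf 1=\beta^2\mathbf 1$.

Part (a) below shows that the corners of $M$ are smaller than $\|M\|$ by a factor of order $J$. This is akin to the logarithmic growth of triangular truncation [11]. We need the stronger form with $\|y\|_M$ on the right.

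**Lemma B.1.**

*(a) If $x\in V_k$ and $y\in V_k^\perp$, then $|\langle x,My\rangle|\le24\beta\|x\|\|y\|_M$. In particular, $\|P_kMP_k^\perp\|\le24\eta$.*

*(b) If $w\in W$, then $\|Mw\|\le25\kappa\eta\|w\|$.*

*(c) For $0\le p<J$, let $\Gamma_p=\sum_{j=p}^{J-1}\delta_j/\sigma_j$. Then $\|E_pv\|_\infty^2\le\Gamma_p\|v\|_M^2$ and $\Gamma_p\le3/(4^p\sigma_p)$. The number $\sigma\Gamma_0$ depends only on $J$ and tends to $1$ as $J\to\infty$.*

*Proof.* We use the elementary inequality
$$J-j\le(1+i-j)(J-i)\qquad(0\le j\le i<J).\tag{9}$$

(a) We may assume $1\le k<d$. Summation by parts gives
$$M=\sigma\,\mathrm{Id}-\sum_{j=1}^{J-1}\alpha_jE_j,\qquad\alpha_j=\beta^2\big(2(J-j)+1\big).$$
Let $a_j(v)=2^j(E_jv)_k$. At each scale, only the block containing $k$ can meet the supports of both $x$ and $y$. Hence
$$\langle x,My\rangle=-\sum_{j=1}^{J-1}\alpha_ja_j(x)a_j(y).$$
Since $E_j=\sum_{i\ge j}\Delta_i$, inequality (8) gives $|a_j(v)|\le\sum_{i\ge j}2^{j-i}\|\Delta_iv\|$. By (9), $\alpha_j\le3\beta(1+i-j)\sqrt{\sigma_i}$ for $i\ge j$.

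Apply Young's convolution inequality, with $\sum_{r\ge0}2^{-r}=2$ and $\sum_{r\ge0}(1+r)2^{-r}=4$. It gives
$$\Big(\sum_ja_j(x)^2\Big)^{1/2}\le2\|x\|,\qquad\Big(\sum_j\alpha_j^2a_j(y)^2\Big)^{1/2}\le12\beta\|y\|_M.$$
Cauchy–Schwarz proves the first claim. The second follows from $\|y\|_M\le\sqrt\sigma\|y\|$.

(b) We have
$$MP_k^\perp\mathbf 1=P_kMP_k^\perp\mathbf 1-P_k^\perp MP_k\mathbf 1+\beta^2P_k^\perp\mathbf 1.$$
The first two terms are orthogonal, with norms at most $24\eta\sqrt{d-k}$ and $24\eta\sqrt k$. Since $\beta^2\le\eta$, the whole vector has norm at most $25\eta\sqrt d$. Thus $\|Mw\|\le25\eta\sqrt d\,\|w\|_\infty$, and (7) finishes the proof.

(c) The first bound follows from (8) and Cauchy–Schwarz. By (9), $\sigma_p/\sigma_j\le(1+j-p)^2$. The second bound then follows from $\sum_{r\ge0}(1+r)^24^{-r}=80/27$.

Finally, $\sigma\delta_j/\sigma_j\le(1+j)^24^{-j}$, and this term tends to $\frac344^{-j}$ for fixed $j$. Dominated convergence gives the limit. ∎

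### B.2 The perturbation

Put $\mu=200\kappa\eta$ and define the convex functions
$$q(v)=\tfrac12\max_{0\le k\le d}\|P_kv\|_M^2,\qquad F(u)=\min_{w\in W}\Big\{q(u-w)+\tfrac\mu2\|u-w\|^2\Big\}.$$
The maximum in $q$ is the classical renorming that makes a Schauder basis monotone [12].

**Lemma B.2.** *The function $F$ is a nonnegative chain with $F(0)=0$. Given $u$, let $w$ attain the minimum and put $v=u-w$. Then*
$$\|v\|_M^2\le2F(u),\qquad\|v\|+\|w\|\le2\|u\|,$$
*and every $g\in\partial F(u)$ satisfies $\|g-Mu\|\le544\kappa\eta\|u\|$.*

*Proof.* We have $q(P_kv)\le q(v)$, $T_ku-T_kw=P_k(u-w)$ and $T_kW\subset W$. So $F$ satisfies (6). Taking $w=0$ gives $F(0)=0$, and taking $k=d$ in $q$ gives $\|v\|_M^2\le2F(u)$.

We next bound the subgradients of $q$. Let $k$ be active at $v$, and write $x=P_kv$ and $y=P_k^\perp v$. Since $\|x\|_M\ge\|x+y\|_M$, Lemma B.1(a) gives
$$\|y\|_M^2\le-2\langle x,My\rangle\le48\beta\|x\|\|y\|_M.$$
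Thus $\|My\|\le\sqrt\sigma\|y\|_M\le48\eta\|v\|$. The gradient of the active piece is $P_kMx=Mv-My-P_k^\perp Mx$. Consequently,
$$\|g'-Mv\|\le72\eta\|v\|\quad\text{for all }g'\in\partial q(v).\tag{10}$$

Let $g\in\partial F(u)$. The subgradient inequality at the points $v'+w$, for arbitrary $v'$, shows that $g-\mu v\in\partial q(v)$. At the point $v$, where $F(v)\le F(u)$, it shows that $\langle g,w\rangle\ge0$. By (10) and Lemma B.1(b),
$$0\le\langle g,w\rangle\le\mu\langle v,w\rangle+97\kappa\eta\|v\|\|w\|.$$
Therefore $\langle v,w\rangle\ge-\frac12\|v\|\|w\|$, and
$$\|u\|^2\ge\|v\|^2+\|w\|^2-\|v\|\|w\|\ge\tfrac14(\|v\|+\|w\|)^2.$$
Finally,
$$\|g-Mu\|\le(72\eta+\mu)\|v\|+\|Mw\|\le272\kappa\eta(\|v\|+\|w\|)\le544\kappa\eta\|u\|.\qquad∎$$

Writing $Mu=Mv+Mw$, we also obtain
$$\|Mu\|\le\sqrt{2\sigma F(u)}+50\kappa\eta\|u\|.\tag{11}$$

## C First-order lower bounds

Throughout this appendix, $s=\|u\|_\infty$. Subgradients of $\frac c2\|\cdot\|_\infty^2$ at $u$ have norm at most $cs$. Each function constructed below has $0$ as its only minimizer, so the right side of (2) is $\varepsilon\|u\|$.

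### C.1 Proof of Theorem 2.1

Only the lower bound remains. Fix $0<\varepsilon'<\varepsilon$ and $\tau>0$. Put $\sigma=L+\varepsilon-\varepsilon'$ and fix $0<c<\sigma$. By Lemma B.1(c), we can choose $J$, independently of $n$, so that
$$\rho:=1-\sqrt{c\Gamma_0}>0\qquad\text{and}\qquad544\sqrt{1+1/\tau}\;\eta\le\varepsilon'.$$
Let $d$ be the least multiple of $4^J$ with $d\ge(1+\tau)n$. Then $\kappa\le\sqrt{1+1/\tau}$. Consider the chain
$$f(u)=\max\big\{F(u),\tfrac c2\|u\|_\infty^2\big\}.$$

By Lemma B.2, subgradients of the first piece are within $\varepsilon'\|u\|$ of $Mu$.

Suppose the second piece is active, and take $v,w$ as in Lemma B.2. Then $\|v\|_M^2\le cs^2$, so $\|v\|_\infty\le(1-\rho)s$ by Lemma B.1(c). Hence $\|w\|_\infty\ge\rho s$. By (7) and $\|w\|\le2\|u\|$,
$$s\le\frac{2\|u\|}{\rho\sqrt{\tau n}}.$$
By (11), each subgradient $g$ of this piece satisfies
$$\|g-Mu\|\le(c+\sqrt{\sigma c})s+50\kappa\eta\|u\|\le\Big(\frac{4\sigma}{\rho\sqrt{\tau n}}+\frac{\varepsilon'}{10}\Big)\|u\|.$$
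For all large $n$, this is at most $\varepsilon'\|u\|$.

The matrix $A=(L/\sigma)M$ satisfies $0\preceq A\preceq L\,\mathrm{Id}$ and $\|A-M\|\le\varepsilon-\varepsilon'$. So $f\in\mathcal Q(L,\varepsilon)$ for all large $n$. Lemma A.1 gives
$$\liminf_{n\to\infty}n\,\mathcal R_n(\mathcal Q(L,\varepsilon))\ge\frac c{2(1+\tau)}.$$
Let $c\uparrow\sigma$, $\tau\downarrow0$ and $\varepsilon'\downarrow0$. ∎

### C.2 Proof of Theorem 2.2, parts 1 and 2

Let $(Du)_i=u_{i+1}-u_i$ for $1\le i<d$. If $u\in\mathbf 1+V_k$, then $Du$ is supported on its first $k$ entries. Hence $\|Du\|^2$ is a chain.

*Part 1.* Take $d=n+1$ and $f(u)=\frac L8(u_1^2+\|Du\|^2)$. This is an $L$-smooth quadratic chain. Cauchy–Schwarz gives $f(u)\ge\frac L{8d}\|u\|_\infty^2$. Apply Lemma A.1.

*Part 2.* Take $d=2n$ and $c=\min\{L/4,\varepsilon\sqrt n/6\}$. Set
$$\varphi(u)=2c\operatorname{dist}(u,W)^2,\qquad f(u)=\max\big\{\varphi(u),\tfrac c2\|u\|_\infty^2\big\}.$$
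The function $\varphi$ is convex and $4c$-smooth, and it satisfies (6). So $f$ is a chain.

Suppose the second piece is active, and let $w$ be the projection of $u$ onto $W$. Then $\|u-w\|\le s/2$, so $\|w\|_\infty\ge s/2$. Since $0\in W$, we have $\|u\|\ge\|w\|\ge s\sqrt n/2$. Each subgradient $g$ of this piece therefore satisfies
$$\|g-\nabla\varphi(u)\|\le cs+4c\|u-w\|\le3cs\le\varepsilon\|u\|.$$
Thus $f\in\mathcal S(L,\varepsilon)$, and Lemma A.1 gives the lower bound $c/(4n)$. ∎

### C.3 Proof of Theorem 2.2, part 3

**Parameters.** Choose $J\ge1$ so that $d=4^J$ satisfies $2n\le d<8n$. Put
$$\sigma=\min\{\varepsilon J/1000,\ L/2\}.$$
Let $\ell=4^p$ be the largest power of $4$ not exceeding $\min\{\sqrt{L/\sigma},\sqrt d\}$. Set
$$c=10^{-4}\min\{\sigma\ell,\varepsilon\sqrt n\},\qquad\lambda=80c\ell,\qquad A=M+\lambda D^\top D.$$
These choices give:

- $\kappa\le\sqrt2$ and $\eta\le\varepsilon/1000$;
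- $\sigma\le\varepsilon\sqrt n$, because $J\le\sqrt d<3\sqrt n$;
- $p\le J/2$, so $\sigma_p\ge\sigma/4$;
- $A\succeq0$ and $\|A\|\le\sigma+4\lambda\le L/2+0.032\,\sigma\ell^2\le L$.

**The function.** Define
$$\Psi(u)=\frac\lambda2\min_{z\in\mathbb R^{d-1}}\Big\{\|Du-z\|^2+\ell\|D^\top z\|_1^2\Big\},$$
$$f(u)=\max\Big\{\frac\lambda2\|Du\|^2+F(u),\ \ \Psi(u)+\frac c2\|u\|_\infty^2\Big\}.$$
The function $\Psi$ is a Moreau envelope composed with $D$. It is convex, nonnegative and differentiable. Its gradient is $\lambda D^\top(Du-z)$, where $z$ is the minimizer.

The quantity $\|D^\top z\|_1$ is the total variation of $(0,z_1,\dots,z_{d-1},0)$. It does not increase when the entries after the $k$-th are set to zero. For $u\in\mathbf 1+V_k$, the minimizer $z$ is therefore supported on its first $k$ entries, and $\nabla\Psi(u)\in V_{k+1}$.

Hence $f$ is a chain, with $f(0)=0$ and $f\ge\frac c2\|\cdot\|_\infty^2$.

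**Two estimates.** Put
$$\Omega(u)=\frac\lambda2\|Du\|^2-\Psi(u)=\lambda\max_z\Big\{\langle u,D^\top z\rangle-\frac12\|z\|^2-\frac\ell2\|D^\top z\|_1^2\Big\}\ge0.$$
The optimal $z$ satisfies $\frac\ell2\|D^\top z\|_1^2\le s\|D^\top z\|_1$. Therefore
$$\lambda\|D^\top z\|\le2\lambda s/\ell=160cs.\tag{12}$$
For $0<j-i\le\ell$, test the maximum with $t$ times the indicator of $\{i,\dots,j-1\}$. This gives
$$\Omega(u)\ge\lambda\max_t\big\{t(u_j-u_i)-\tfrac52\ell t^2\big\}=8c(u_j-u_i)^2.\tag{13}$$

**Verification of (2).** By Lemma B.2, subgradients of the first piece are within $544\kappa\eta\|u\|\le\varepsilon\|u\|$ of $Au$.

Suppose the second piece is active, which means $F(u)+\Omega(u)\le cs^2/2$. By (13), $u$ varies by at most $s/4$ on each block of length $\ell$. Hence $\|E_pu\|_\infty\ge3s/4$. For $v,w$ as in Lemma B.2, Lemma B.1(c) gives
$$\|E_pv\|_\infty^2\le\frac{12}{\sigma\ell}\,cs^2\le\frac{s^2}{16}.$$
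Thus $\|w\|_\infty\ge\|E_pw\|_\infty\ge s/2$. By (7) and $\|w\|\le2\|u\|$, we get $s\le4\|u\|/\sqrt n$.

By (11) and (12), each subgradient $g$ of the second piece satisfies
$$\|g-Au\|\le(161c+\sqrt{\sigma c})s+50\kappa\eta\|u\|\le\big(4(0.0161+0.01)+0.08\big)\varepsilon\|u\|\le\varepsilon\|u\|.$$
So $f\in\mathcal Q(L,\varepsilon)$.

**The resulting bound.** Lemma A.1 gives $\mathcal R_n(\mathcal Q(L,\varepsilon))\ge c/(16n)$. We have
$$\sigma\ell\ge\tfrac14\min\{\sqrt{L\sigma},\sigma\sqrt n\},\qquad\sigma\ge\varepsilon/1000,\qquad J\ge\log_4(n+1).$$
Therefore $c\gtrsim\min\{\varepsilon\sqrt n,\sqrt{L\varepsilon\log(n+1)},L\}$. ∎

## D Worst-case guarantees of the methods

### D.1 Proof of Proposition 2.3

On the ball of radius $R$ around $x_0$, subgradients of $f$ are within $2\varepsilon R$ of $\nabla\varphi$. For $x,y$ in this ball and $g\in\partial f(x)$, it follows that
$$f(y)-f(x)-\langle g,y-x\rangle\le\tfrac L2\|y-x\|^2+4\varepsilon R\|y-x\|\le\tfrac\Lambda2\|y-x\|^2+\delta,$$
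where $\Lambda=L+2\varepsilon n^{3/2}$ and $\delta=4\varepsilon R^2n^{-3/2}$.

Let $\Pi$ be the projection onto the ball. Put $a_k=k/(2\Lambda)$, $b_k=k(k+1)/(4\Lambda)$ and $t_k=a_k/b_k$. Starting from $y_0=z_0=x_0$, iterate
$$x_k=(1-t_k)y_{k-1}+t_kz_{k-1},\qquad z_k=\Pi(z_{k-1}-a_kg_k),\qquad y_k=(1-t_k)y_{k-1}+t_kz_k,$$
with $g_k\in\partial f(x_k)$. Note that $b_k=b_{k-1}+a_k$ and $\Lambda b_kt_k^2\le1$. The inequality above, convexity and the projection inequality give
$$\begin{aligned}b_k(f(y_k)-f_\star)-b_{k-1}(f(y_{k-1})-f_\star)&\le a_k\langle g_k,z_k-x_\star\rangle+\tfrac12\|z_k-z_{k-1}\|^2+b_k\delta\\&\le\tfrac12\|z_{k-1}-x_\star\|^2-\tfrac12\|z_k-x_\star\|^2+b_k\delta.\end{aligned}$$
Summing yields $f(y_n)-f_\star\le2\Lambda R^2/n^2+n\delta$, which is the claim. ∎

### D.2 Proof of Lemma 2.4

Let $g^0\in\partial f(x_0)$. For $z\ne0$, put $t=2R/\|z\|$ and query $g\in\partial f(x_0+tz)$. By (2),
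$$\|(g-g^0)/t-Az\|\le4\varepsilon R/t=2\varepsilon\|z\|.$$
Put $\Lambda=L+\nu$. With at most one call per step, we can therefore run
$$z_{-1}=z_0=0,\qquad z_{j+1}=2z_j-z_{j-1}-\tfrac1\Lambda(Hz_j+r_j-v),$$
where the errors satisfy $\|r_j\|\le2\varepsilon\|z_j\|$. Return $\tilde B(v)=\frac1m\sum_{j=0}^{m-1}z_j$.

Write $H=4\Lambda\sin^2(\Phi/2)$, where $\Phi$ is symmetric with spectrum in $(0,\pi/3]$. Then
$$2\,\mathrm{Id}-H/\Lambda=2\cos\Phi,\qquad\sin\Phi\succeq\tfrac{\sqrt3}2(H/\Lambda)^{1/2}.$$
Solving the recurrence in an eigenbasis gives
$$z_j=\Big(\mathrm{Id}-\frac{\cos((j+\frac12)\Phi)}{\cos(\Phi/2)}\Big)H^{-1}v+\xi_j,\qquad\xi_j=-\frac1\Lambda\sum_{i=0}^{j-1}\frac{\sin((j-i)\Phi)}{\sin\Phi}\,r_i.$$
The first term has $H$-norm at most $(1+2/\sqrt3)\|v\|_{H^{-1}}$.

We show by induction that $\|z_j\|_H\le3\|v\|_{H^{-1}}$ for $j<m$. If this holds for all $i<j$, then $\|r_i\|\le6\varepsilon\nu^{-1/2}\|v\|_{H^{-1}}$ for those $i$. Since $m\le4\sqrt{\Lambda/\nu}$,
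$$\|\xi_j\|_H\le\frac2{\sqrt{3\Lambda}}\sum_{i<j}\|r_i\|\le\frac{28\varepsilon}\nu\|v\|_{H^{-1}}\le\tfrac12\|v\|_{H^{-1}}.\tag{14}$$
This closes the induction.

The average of the first terms is $Bv$, where
$$B=\Big(\mathrm{Id}-\frac{\sin(m\Phi)}{m\sin\Phi}\Big)H^{-1}.$$
Because $m\sin\Phi\succeq2\,\mathrm{Id}$, we have $\frac12H^{-1}\preceq B\preceq\frac32H^{-1}$. Finally, (14) gives
$$|\langle v',\tilde B(v)-Bv\rangle|\le\frac{28\varepsilon}\nu\|v'\|_{H^{-1}}\|v\|_{H^{-1}}\le\theta\|v'\|_B\|v\|_B.\qquad∎$$

### D.3 Proof of Theorem 2.5

Each iteration makes at most $m+1$ calls. For the analysis, put $z_0=y_0$ and pick any $g_{N-1}\in\partial f(y_{N-1})$.

By (4), $f(x)\le f_\star+\frac12\|x-x_\star\|_H^2$. Combining this with the subgradient inequality at $x=x_\star+H^{-1}g_k$ gives
$$f(y_k)-f_\star+\tfrac12\|g_k\|_{H^{-1}}^2\le\langle g_k,y_k-x_\star\rangle.$$
For $k\ge1$, convexity and $k(y_k-y_{k-1})=z_k-y_k$ give
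$$k\big(f(y_k)-f(y_{k-1})\big)\le\langle g_k,z_k-y_k\rangle.$$

Let $\Sigma_j$ be the sum of $\|G_I\|_B^2$ over the dyadic intervals $I\subset\{0,\dots,N-1\}$ of length $2^j$. Let $G=\sum_{k<N}g_k$, so that $\Sigma_J=\|G\|_B^2$. Add the two inequalities, sum over $k$, and use $H^{-1}\succeq\frac23B$:
$$N\big(f(y_{N-1})-f_\star\big)+\tfrac13\Sigma_0\le\sum_{k<N}\langle g_k,z_k-x_\star\rangle.\tag{15}$$

An interval $I$ belongs to $\mathcal D(k)$ exactly when it is the left half of a dyadic interval whose right half $I'$ contains $k$. The right side of (15) therefore equals
$$\langle G,y_0-x_\star\rangle-\sum_{(I,I')}\gamma_I\langle G_{I'},\tilde B(G_I)\rangle,$$
where the sum runs over all such pairs of halves. By (5),
$$2\langle G_{I'},\tilde B(G_I)\rangle\ge\|G_{I\cup I'}\|_B^2-(1+\theta)\big(\|G_I\|_B^2+\|G_{I'}\|_B^2\big).$$
The sum over pairs is thus at least
$$\frac13\sum_{j=0}^{J-1}\Big(\frac{\Sigma_{j+1}}{(1+\theta)^{j+1}}-\frac{\Sigma_j}{(1+\theta)^j}\Big)=\frac{\|G\|_B^2}{3(1+\theta)^J}-\frac{\Sigma_0}3.$$
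The terms in $\Sigma_0$ cancel in (15), leaving
$$N\big(f(y_{N-1})-f_\star\big)\le\langle G,y_0-x_\star\rangle-\frac{\|G\|_B^2}{3(1+\theta)^J}\le\frac34(1+\theta)^J\|y_0-x_\star\|_{B^{-1}}^2.$$
The claim follows from $B^{-1}\preceq2H$. ∎

### D.4 Proof of Theorem 2.6

The lower bounds follow from Theorem 2.2 and (3). Proposition 2.3 and (1) give the upper bound for $\mathcal S(L,\varepsilon)$.

They also give the upper bound for $\mathcal Q(L,\varepsilon)$, unless the middle term of the minimum is the smallest. In that remaining case,
$$L\log(n+1)\le\varepsilon n\qquad\text{and}\qquad\varepsilon\log(n+1)\le L.$$
Set $\nu=56\varepsilon\log_2(n+1)$, so that $\nu\lesssim L$ and $\theta=1/\log_2(n+1)$.

Spend $\lceil n/2\rceil$ calls on Proposition 2.3. Since $L\lesssim\varepsilon n$, its output $y_0$ satisfies $f(y_0)-f_\star\lesssim\varepsilon R^2$. Also $\|y_0-x_\star\|\le2R$, so (4) gives $\|y_0-x_\star\|_H^2\lesssim\nu R^2$.

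If $\lfloor n/2\rfloor<m+1$, return $y_0$. In this case $n\lesssim m$, so its error is $O(\nu mR^2/n)$.

Otherwise, run Algorithm 1 from $y_0$, with the largest $N=2^J$ such that $(m+1)N\le\lfloor n/2\rfloor$. Then $N\gtrsim n/m$ and $(1+\theta)^J\le e$. Theorem 2.5 again gives error $O(\nu mR^2/n)$.

In both cases, the result follows from
$$\nu m\le4\sqrt{\nu(L+\nu)}\lesssim\sqrt{L\varepsilon\log(n+1)}.\qquad∎$$
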